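# The Maximum Saving from Nonserial Decision Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonserial decision diagram (DD) arranges its layers in a tree and can be much smaller than a serial DD for the same feasible set. This paper determines how much smaller, for exact DDs on $n$ binary variables, when the serial DD may use its own best variable ordering. The largest possible ratio of serial to nonserial width is $\Theta(2^{n/3}/n^{2/3})$, or asymptotically about one order of magnitude per ten variables. A ratio of $2^{(1/3-\varepsilon)n}$ already occurs for 0–1 programs with a bounded number of nonzeros in each row and column, the bound depending on $\varepsilon$. For induced width $w\ge 2n/3$, the largest ratio is $\Theta(2^{n-w}/(n-w))$. The paper also finds the worst-case serial width as a function of $n$ and the nonserial width $W$, up to a factor $1+o(1)$ in the exponent, provided $W$ grows faster than every power of $\log n$.

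**Keywords:** nonserial decision diagrams, BDDs, variable ordering, lower bounds, induced width, 0–1 programming

## 1 Introduction

Decision diagrams are a standard representation of Boolean functions [5, 14] and of feasible sets in discrete optimization [3]. A recent study [11], developing an idea from [8], proposes nonserial DDs, whose layers follow a dependency tree rather than a path. Closely related structures are known as tree-driven automata [7] and AND/OR decision diagrams [10]. Experiments in [11] find nonserial DDs to be smaller than serial ones by two or three orders of magnitude on problems with a few dozen variables, and the advantage appears to grow with the number of variables. This raises the question of how fast it can grow.

Earlier work shows that the gap is quasi-polynomial when it is measured against the size of the smaller diagram. Beame et al. [2] convert a decision-DNNF with $N$ nodes into a read-once branching program with $N2^{\log^2N}$ nodes. Berkholz et al. [4] convert a tree decision diagram of width $W$, another related structure, into a serial DD of size $O((\sqrt n\,W)^{\log n+2})$. In the other direction, Razgon [12] gives problems of fixed treewidth $w$ that need serial size $\Omega(n^{w/4})$, and separations of the form $n^{O(1)}$ versus $n^{\Omega(\log n)}$ appear in [1, 12]. These results do not determine the largest saving on $n$ variables. That saving occurs when both diagrams are exponentially large, where the quasi-polynomial upper bounds exceed the trivial bound $2^n$.

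The present paper answers the question to within a constant factor. Throughout, DDs are exact, variables are binary, and the serial DD uses its best ordering. The results are as follows:

- An upper bound on serial width in terms of $n$ and the nonserial width $W$ (Section 3).
- Examples showing that the exponent of this bound is asymptotically exact when $W$ grows faster than every power of $\log n$ (Section 4).
- A proof that the largest ratio of serial to nonserial width is $\Theta(2^{n/3}/n^{2/3})$ (Section 5).
- The order of the largest ratio for each induced width $w\ge 2n/3$, which shows that a large induced width is compatible with an exponential saving (Section 6).
- Sparse 0–1 programs on which the ratio is at least $2^{(1/3-\varepsilon)n}$ (Section 7).

The upper bounds start from the known device of processing smaller subtrees first [2]. The lower bounds use the classical method of counting subfunctions [14], and Section 7 adapts the weighted-sum pointer of Savický and Žák [13].

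## 2 Basic Definitions

A small example shows why the ordering matters in this comparison. Consider the set packing constraints
$$x_0+y_i\le 1,\qquad y_i+z_i\le 1,\qquad i=1,\dots,m,$$
with $m\ge3$. Ordering the variables by nonincreasing degree, as in [11], gives $x_0,y_1,\dots,y_m,z_1,\dots,z_m$. With this ordering, a nonserial DD needs width 2. A serial DD needs width $2^m$, because it must remember every $y_i$. Yet the ordering $x_0,y_1,z_1,y_2,z_2,\dots$ gives a serial DD of width 3. Our concern is the saving that no reordering can remove.

In general, a *problem* $P$ consists of $n$ binary variables and arbitrary constraints, each with a specified scope. We assume that $P$ is feasible and that its *primal graph*, which joins variables sharing a scope, is connected. An ordering $x_1,\dots,x_n$ determines a *dependency tree*. The subtree rooted at $x_i$ consists of the component containing $x_i$ in the primal graph restricted to $x_i,\dots,x_n$.

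A *nonserial DD* has a layer of nodes for each variable, with a single node in the root layer and a terminal below each leaf. For each node and each value $b\in\{0,1\}$, either no $b$-arc leaves the node, or exactly one $b$-arc leads to each child layer. An assignment is represented if its arcs can be followed from the root to all terminals. We require the represented assignments to be exactly the feasible ones. The *width* is the largest number of nodes in a layer. When we describe a DD by its states, nodes that belong to no solution are understood to be deleted.

A *serial DD* has its layers on a path, in any order. The *residual* of an assignment to a prefix of the ordering is its set of feasible completions. The smallest serial DD for that ordering has one node for each nonempty residual of each prefix [5, 14]. Let $\operatorname{ser}(P)$ be the minimum serial width over all orderings. The *saving* of a nonserial DD of width $W$ is
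$$\operatorname{ser}(P)/W .$$

Logarithms are to base 2. If $j$ of $m$ variables are assigned, there are at most $\min\{2^j,2^{2^{m-j}}\}$ residuals. Hence, if some prefix has $2^\psi$ residuals and $\psi\ge1$, then
$$m\ge\psi+\log\psi. \tag{1}$$

We sometimes pad a problem with *dummy* variables, which belong to scopes but have no effect on feasibility. They do not change $\operatorname{ser}(P)$.

## 3 Serializing a Nonserial DD

To serialize a nonserial DD, list its variables in depth-first preorder, always visiting a largest child subtree last. We call this a *heavy-last* ordering. On entering any other child, the serial DD must remember how to resume at the later children. Each such entry at least halves the size of the current subtree, so each further item to be remembered costs twice as many variables as the one before. This leads to the function
$$\Phi(n,u)=\max\Big\{\sum_{j\ge1}c_j\ \Big|\ 0\le c_j\le u,\ \ \sum_{j\ge1}2^{j-1}c_j\le n\Big\}.$$
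The maximum is attained by filling $c_1,c_2,\dots$ in turn. As a function of $n$, therefore, $\Phi$ is the piecewise linear interpolation of $u\log(1+n/u)$ at the points $n=(2^k-1)u$, where it equals $ku$.

**Theorem 1** *If a problem $P$ with $n$ variables has a nonserial DD of width $W$, then $\operatorname{ser}(P)\le 2^{\Phi(n,u)}$, where $u=\log(2W)$. Any heavy-last ordering achieves this bound.*

*Proof* Consider the prefix preceding a variable $x_i$. Call an ancestor of $x_i$ a *turn* if the path to $x_i$ continues from it to a child other than the last. Let $b_1,\dots,b_{k-1}$ be the turns from the top down. Cutting the list of proper ancestors of $x_i$ after each turn produces $k$ segments, of lengths $a_1,\dots,a_k$. The last may be empty.

The unassigned variables make up the subtree at $x_i$ and the subtrees at later children of the turns. A nonempty residual is thus determined by $k$ items. For $j<k$, item $j$ is the node reached in layer $b_j$ together with the value of $b_j$. Item $k$ is the node reached in layer $x_i$. Each item has at most $2W=2^u$ possible values. Item $j$ is also determined by the preceding item, if any, and the values of the $a_j$ variables in its segment. So there are at most $2^{c_1+\dots+c_k}$ nonempty residuals, where $c_j=\min\{a_j,u\}$.

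Let $n_1=n$, and let $n_{j+1}$ be the size of the subtree that the path enters from $b_j$. The last child of $b_j$ has a subtree at least as large, so $n_j\ge a_j+2n_{j+1}$. Also $n_k\ge a_k$. It follows that $\sum_j2^{j-1}c_j\le n$, and hence $\sum_jc_j\le\Phi(n,u)$. ∎

Any vector $c$ in the definition of $\Phi$ satisfies both $\sum c_j\le \frac n3+\frac23c_1+\frac13c_2$ and $\sum c_j\le\frac n4+\frac34c_1+\frac12c_2$. Therefore
$$\Phi(n,u)-u\le\min\Big\{\frac n3,\ \frac{n+u}4\Big\}. \tag{2}$$
In particular, no saving exceeds $2^{n/3+1}$.

We record one further observation. Call the path through the last children the *spine*, and the subtrees hanging from it *side subtrees*. A prefix that ends just before a spine variable has at most $W$ nonempty residuals. If the next variable lies in a side subtree hanging from the $a$th spine variable, the number of nonempty residuals is at most
$$2^{\min\{a,u\}}\,K. \tag{3}$$
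Here $K$ is the largest number of nonempty residuals, at that point, of any sub-DD rooted in the top layer of the side subtree. This bound remains valid if the variables within each side subtree are permuted arbitrarily.

## 4 Tightness of the Trade-off

The simplest hard case has three blocks $y,z^1,z^2$ of $u$ variables each. The constraints are $y+z^1\in X_1$ and $y+z^2\in X_2$, where addition is modulo 2 and $X_1,X_2$ are unstructured sets. A nonserial DD needs only a running sum of $u$ bits. A serial DD that is about to finish the first constraint must know nearly all of $y+z^1$. It must also know nearly all of $y$, for the sake of the second constraint. This comes to about $2u$ bits.

The following lemma supplies the unstructured sets. Consider $k$ constraints $\sigma_\ell(x)\in X_\ell$, where each $\sigma_\ell$ maps assignments to a finite set of states. Choose the sets $X_\ell$ at random, including each state in each set independently with probability $1-1/(2k)$.

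**Lemma 1** *Let $x^1,\dots,x^M$ and $\tilde x^1,\dots,\tilde x^M$ be two lists of assignments such that every $\sigma_\ell$ takes $M$ distinct values on each list. Suppose that for at least $M/2$ indices $i$, we have $\sigma_\ell(x^i)\ne\sigma_\ell(\tilde x^i)$ for some $\ell$. Then, except with probability at most $\exp(-M/(24k^2))$, there is an $i$ for which $x^i$ satisfies all $k$ constraints and $\tilde x^i$ does not.*

*Proof* For each of these indices $i$, fix an $\ell$ at which the states differ. Consider the event that $x^i$ satisfies all $k$ constraints and $\tilde x^i$ violates constraint $\ell$. It depends on $k+1$ distinct random choices and has probability $(1-\frac1{2k})^k\frac1{2k}\ge\frac1{4k}$. Each random choice is involved in at most two of the events, one for each list. We can therefore select at least $(M/2)/(k+2)\ge M/(6k)$ events that involve disjoint sets of choices. They are independent, and the bound follows. ∎

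We now extend the three-block example to a binary tree of blocks.

**Theorem 2** *Let $n\ge u\ge1$ be integers, and put $p=\lfloor\Phi(n,u)\rfloor$ and $k=\lceil p/u\rceil$. There is a problem $P$ with $n$ variables that has a nonserial DD of width at most $2^u$ and satisfies*
$$\log\operatorname{ser}(P)\ge p-1-k\lceil\log(96k^5u)\rceil .$$

*Proof* Write $p=(k-1)u+a$ with $1\le a\le u$, and take a complete binary tree with $k$ levels. Each internal vertex has a block of $u$ data variables, with coordinates $1,\dots,u$. Each leaf has a block of $a-1$ data variables, with coordinates $1,\dots,a-1$, followed by one *switch* variable. By the definition of $\Phi$, this uses at most $n$ variables. Any remaining variables are dummies at the root.

For a leaf $\ell$, let $\sigma_\ell(x)\in\mathbb F_2^u$ be the sum of the data blocks on its path from the root, with missing coordinates taken to be zero. The constraint for $\ell$ has all variables on this path in its scope. It requires that the switch of $\ell$ be off or that $\sigma_\ell(x)\in X_\ell$. Under a top-down ordering, the dependency tree is the binary tree with each block expanded into a path. Taking the running sum as the state gives width at most $2^u$.

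Put $M=96k^4u$ and $t=\lceil\log(kM)\rceil$. We may assume $p-1-kt>0$. Fix any serial ordering. Call a coordinate *open* for a leaf if some unassigned data variable on its path has that coordinate. Initially every leaf has more than $t$ open coordinates. Take the first prefix at which some leaf $\ell_k$ has exactly $t$. Every leaf then has at least $t$.

Let $v_1,\dots,v_k$ be the path to $\ell_k$. For $j<k$, choose a leaf $\ell_j$ whose path departs from this one just after $v_j$. Turn on the switches of $\ell_1,\dots,\ell_k$ only. Let $\alpha$ range over assignments to the data variables of $v_1,\dots,v_k$ that lie in the prefix. There are at least $p-1-kt$ such variables. Let $\gamma$ range over assignments to the data variables on the $k$ chosen paths that lie outside the prefix. Set all other variables to zero. By linearity,
$$\sigma_{\ell_j}(\alpha,\gamma)=\alpha_{v_1}+\dots+\alpha_{v_j}+L_j(\gamma),$$
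where $L_j$ is a linear map of rank at least $t$.

Since $k(M-1)2^{-t}<1$, we can greedily choose $\gamma^1,\dots,\gamma^M$ on which every $L_j$ is injective. If $\alpha\ne\beta$, their partial sums differ for some $j$, so $\sigma_{\ell_j}(\alpha,\gamma)\ne\sigma_{\ell_j}(\beta,\gamma)$ for all $\gamma$. By Lemma 1, except with probability at most $\exp(-4k^2u)$, some completion is feasible for $\alpha$ and infeasible for $\beta$.

This event is specified by the $k$ leaves, the set of data variables on their paths that lie in the prefix, and the pair $(\alpha,\beta)$. There are at most $2^{k^2}2^{k^2u}2^{2ku}\le2^{4k^2u}$ such specifications over all orderings. By the union bound, one choice of the sets $X_\ell$ works for all of them. For that choice, every ordering has a prefix with at least $2^{p-1-kt}$ distinct nonempty residuals. ∎

In Theorem 2 we have $k\le 2p/u$ and $k\le1+\log(1+n)$. Also $\Phi(n,u+1)\le(1+1/u)\Phi(n,u)$. The two theorems therefore combine as follows.

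**Corollary 1** *Let $u=u(n)\le n$ be an integer with $u/\log\log n\to\infty$. Among problems with $n$ variables and nonserial width at most $2^u$, the largest value of $\operatorname{ser}(P)$ is $2^{(1+o(1))\Phi(n,u)}$.*

## 5 The Maximum Saving

Taking $n=3u$ shows that the largest saving is $2^{n/3}$ up to a polynomial factor. To identify that factor, we must refine both the ordering and the example.

The refinement of the ordering rests on the fact that a serial DD cannot be wide when few variables remain. If the remaining variables lie in two independent branches, this effect can be used in both branches at once.

**Lemma 2** *Let $T$ be a rooted tree on $m$ variables, let $u=\log(2W)\ge2$, and put $\lambda=\lfloor\log u\rfloor-1$. There is a single ordering under which every DD on $T$ of width at most $W$ has an equivalent serial DD of width at most $2^{u+g}$, where*
$$g=\max\{0,\tfrac23(m-u-\lambda)\}.$$

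*Proof* Put $r=m-u-\lambda$, so that $g=\max\{0,2r/3\}$. If a heavy-last ordering works for all such DDs, we are done. Otherwise, some DD has more than $2^{u+g}$ nonempty residuals at a prefix whose next variable lies in a side subtree $A$. Suppose that $A$ hangs from the $a$th spine variable and that $j$ of its variables lie in the prefix. By (3), $\min\{a,u\}+j>u+g$. Hence
$$j>g\qquad\text{and}\qquad a+j>u+g .$$

Let $B$ be the set of variables that follow $A$. It is the union of the later sibling subtrees of $A$, so $|B|\ge|A|\ge j$. Then
$$u+r+\lambda=m\ge a+2j>u+2g\ge u+\tfrac43r,$$
which gives $\lambda>r/3$. We also have $|A|>g\ge r/3$. Thus $\mu=\min\{|A|,\lambda\}$ is at least $r/3$.

At this prefix, each residual is the product of a set of assignments to the rest of $A$ and a set of assignments to $B$. So there are at most $2^{2^{|B|+1}}$ residuals. Since there are more than $2^u$, we have $|B|\ge\lambda$.

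Now use any ordering whose final $\lambda+\mu$ variables consist of $\lambda$ variables of $B$ and $\mu$ variables of $A$. A prefix containing none of them has length at most $m-\lambda-\mu=u+r-\mu\le u+g$, and so has at most $2^{u+g}$ residuals. Any longer prefix contains all common ancestors of $A$ and $B$. For every DD on $T$, each of its residuals is then a product of two sets, each on at most $\lambda$ variables. There are at most $2^{2^{\lambda+1}}\le2^u$ such products. ∎

**Theorem 3** *Every nonserial DD on $n$ variables has saving $O(2^{n/3}/n^{2/3})$.*

*Proof* Let the width be $W$, and put $u=\log(2W)$ and $\rho=\log\operatorname{ser}(P)-u$. The saving is $2^{\rho+1}$. We may assume $n\ge8$ and $\rho>5n/16$. Theorem 1 and (2) then give $u>n/4$.

Start with a heavy-last ordering and reorder each side subtree by Lemma 2. By (3), some side subtree satisfies
$$\rho\le c+\psi-u .$$
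Here the subtree hangs from the $a$th spine variable, $c=\min\{a,u\}$, and $2^\psi$ is the largest serial width, under its new ordering, of a sub-DD rooted in its top layer. If the subtree has $m$ variables, then $n\ge a+2m$.

If $\psi\le u$, then $\rho\le a$ and $\rho\le\psi$. So (1) gives $n\ge3\rho+2\log\rho$.

If $\psi>u$, Lemma 2 gives $2m\ge3\psi-u+2\lambda$. Since $c\le u$,
$$n\ge c+3\psi-u+2\lambda\ge3(c+\psi-u)+2\lambda\ge3\rho+2\lambda .$$

Both $\log\rho$ and $\lambda$ exceed $\log n-4$. In either case, $\rho\le(n-2\log n+8)/3$. ∎

The three-block example does not attain this bound, because a serial DD can reduce its width by postponing a few coordinates. We make up the loss by adding about $\log u$ variables to each branch. These variables multiply the state rather than add to it.

**Theorem 4** *For every sufficiently large integer $u$, with $t=\lceil\log u\rceil+10$, there is a problem $P$ with $3u+2t$ variables and two constraints that has a nonserial DD of width at most $2^u$ and satisfies $\operatorname{ser}(P)\ge2^{2u-3}$. Consequently, the largest saving on $n$ variables is $\Theta(2^{n/3}/n^{2/3})$.*

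*Proof* Identify $\{0,1\}^u$ with the field $\mathbb F_{2^u}$ by choosing a basis, and let $\theta$ be a primitive element. Choose a nonzero field element $\kappa$ such that
$$\kappa\theta^e\delta\ne\delta' \tag{4}$$
whenever $0\le e<2^t$, $\delta\ne0$, and $\delta,\delta'$ each have at most $t$ nonzero coordinates. This excludes at most $2^t(u+1)^{2t}$ values, so $\kappa$ exists for large $u$.

The variables form blocks $y,z^1,z^2\in\mathbb F_{2^u}$ and two $t$-bit integers $e^1,e^2$. The constraints are
$$\sigma_c=\kappa\,\theta^{e^c}y+z^c\in X_c,\qquad c=1,2 .$$
Under the ordering $y,e^1,z^1,e^2,z^2$, the dependency tree is a path that divides into two paths. After $y$ is assigned, the state is $\kappa y$. Setting bit $j$ of $e^c$ to 1 multiplies the state by $\theta^{2^j}$, and setting a bit of $z^c$ to 1 adds a basis vector. The width is therefore at most $2^u$.

Fix any serial ordering, and take the first prefix at which one constraint, say the first, has exactly $t$ unassigned variables. Call this set of variables $U$. The second constraint has at least $t$ unassigned variables, so we can pair the members of $U$ outside $y$ with distinct unassigned variables of $e^2,z^2$, by a fixed rule. Let $\alpha$ range over assignments to the $2u$ variables of the first constraint that lie in the prefix, and let $\gamma$ range over assignments to $U$. Give each paired variable the value of its partner, and set the rest of $e^2,z^2$ to zero. Each constraint then has a state of the form
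$$\sigma_c(\alpha,\gamma)=\kappa\,\theta^{e_0+\gamma_e}(y_0+\gamma_y)+z_0+\gamma_z . \tag{5}$$
Here $y_0,e_0,z_0$ come from $\alpha$, with $e_0=z_0=0$ when $c=2$. The $t$ bits of $\gamma$ are distributed among $\gamma_y,\gamma_e,\gamma_z$ in a way that depends on $c$.

Call $\alpha$ *good* if both maps $\gamma\mapsto\sigma_c(\alpha,\gamma)$ are injective. Two values of $\gamma$ with the same $\gamma_e$ never give the same state, by (4). Two values with different $\gamma_e$ give the same state for at most one $y_0$, once the rest of $\alpha$ is fixed. Since $y_0$ takes at least $2^{u-t}$ values, the fraction of assignments that are not good is at most $2\cdot2^{2t}/2^{u-t}\le\frac12$.

Call $\alpha$ and $\beta$ *equivalent* if they define the same two maps. We claim that the good assignments fall into at least $2^{2u-3}$ equivalence classes. Equivalent assignments have the same $y_0$, because $\sigma_2(\alpha,0)=\kappa y_0$. If they also have the same $e_0$ in the first constraint, then $\sigma_1(\alpha,0)$ shows that they are equal. There are two cases.

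Suppose $U$ contains a bit of $y$ or $e^1$. Flipping that bit in $\gamma=0$ changes $\sigma_1$ by $\theta^{e_0}$ times a quantity that depends only on $y_0$ and the bit. The change is nonzero for good $\alpha$, so it determines $e_0$. Distinct good assignments are therefore inequivalent.

Otherwise $U$ lies within $z^1$. Distinct equivalent assignments then satisfy $\kappa(\theta^{e_0}-\theta^{\tilde e_0})y_0=\tilde z_0-z_0$ with $e_0\ne\tilde e_0$. The values $e_0,\tilde e_0,z_0,\tilde z_0$ determine $y_0$, so there are at most $2^{2t}2^{2(u-t)}=2^{2u}$ such ordered pairs. Counting identical pairs as well, there are at most $2^{2u+1}$ equivalent pairs. By the Cauchy–Schwarz inequality, the good assignments form at least $(2^{2u-1})^2/2^{2u+1}=2^{2u-3}$ classes. This proves the claim.

It remains to separate inequivalent good assignments $\alpha,\beta$. By (5),
$$\sigma_c(\alpha,\gamma)-\sigma_c(\beta,\gamma)=\theta^{\gamma_e}f(\gamma_y)+d,$$
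where $f$ is affine over $\mathbb F_2$ and $d$ is constant. Choose $c$ so that this difference is not identically zero. It is then nonzero for at least half of all $\gamma$. Indeed, if $d=0$ or $\gamma_e$ contains no bits, its zeros are those of a nonzero affine function. Otherwise, for each $\gamma_y$, at most one of the two or more values of $\gamma_e$ makes it zero.

Lemma 1 thus applies with $k=2$ and $M=2^t\ge1024u$. Except with probability at most $\exp(-10u)$, some completion is feasible for $\alpha$ and infeasible for $\beta$. Over all orderings, there are at most $2\cdot2^{3u+2t}\cdot2^{4u}\le2^{8u}$ choices of the first constraint, the prefix set, and $(\alpha,\beta)$. So one choice of $X_1,X_2$ works for all of them, and $\operatorname{ser}(P)\ge2^{2u-3}$.

Finally, given a large $n$, take the largest $u$ with $3u+2t\le n$ and add at most four dummies to $y$. Since $2^t=O(n)$, the saving is at least $2^{u-3}=\Omega(2^{n/3}/n^{2/3})$. Theorem 3 gives the matching upper bound. ∎

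Width and number of nodes differ by a factor $O(n)$. Hence the largest ratio of minimum serial size to minimum nonserial size is also $2^{n/3}$ up to a polynomial factor.

## 6 The Role of Induced Width

The *induced width* of an ordering is the largest number of ancestors of any variable that are adjacent, in the primal graph, to the subtree rooted at that variable. It is suggested in [11] that this parameter can be used to assess the benefit of a nonserial DD in advance, with little difference between the two kinds of DD expected when it is large.

The worst case behaves differently. An ordering of induced width $w$ has a nonserial DD of width at most $2^w$, since the values of those ancestors can serve as the state. Theorem 1 then gives $\operatorname{ser}(P)\le2^{\Phi(n,w+1)}$, which is $2^{o(n)}$ when $w=o(n)$. Thus a saving of $2^{\Omega(n)}$ *requires* induced width proportional to $n$. The problem of Theorem 4 has induced width at least $2u+t-1=2n/3-O(\log n)$ under every ordering. Beyond this point the saving declines as follows.

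**Corollary 2** *For $2n/3\le w\le n-1$, the largest saving of a nonserial DD on $n$ variables whose ordering has induced width $w$ is $\Theta(2^{n-w}/(n-w))$. This order is attained by problems for which no ordering has smaller induced width.*

*Proof* Put $p=n-w-1$. Some root-to-leaf path has at least $w+1$ variables. Use it as the spine, noting that (3) does not depend on the last children being largest. Every side subtree has at most $p$ variables. So (1) and (3) bound the saving by $O(2^p/(p+1))$.

For the lower bound with $p$ large, apply Theorem 4 with the largest $u$ satisfying $u+t\le p$. Pad each branch with dummies to exactly $p$ variables, and pad the common block to $n-2p\ge p$ variables. The primal graph is a union of two cliques of size $w+1$. The given ordering therefore has induced width $w$, and none has less. The saving is at least $2^{u-3}=\Omega(2^p/p)$. For bounded $p$, vacuous constraints with the same scopes have saving 1. ∎

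## 7 Sparse 0–1 Programs

The constraints in Theorem 4 have large scopes and are obtained by a probabilistic argument. Nonserial DDs are mainly intended for problems in which each variable shares constraints with few others. The exponent $1/3$ cannot be lowered even for these.

The idea is to cut the three-block example into many small pieces and link them by an expander, so that a serial DD cannot finish the pieces one at a time. We use two published facts.

(a) For every $\delta>0$, there is a $d$ and there are arbitrarily large graphs of maximum degree at most $d$ in which any two disjoint sets, each containing at least a fraction $\delta$ of the vertices, are joined by an edge. This follows from the expander mixing lemma applied to standard expanders [9].

(b) If $p$ is prime, $Y\subseteq\mathbb Z_p$, and $1\le r\le|Y|$, then the sums of $r$ distinct elements of $Y$ take at least $\min\{p,\ r(|Y|-r)+1\}$ values [6].

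**Theorem 5** *For every $\varepsilon>0$ there is a constant $D$ such that, for infinitely many $n$, some system $Ax\le b$, $x\in\{0,1\}^n$, has a nonserial DD with saving at least $2^{(1/3-\varepsilon)n}$. Here $A$ is a 0–1 matrix with at most $D$ ones in each row and column.*

*Proof* We may assume $\varepsilon<1/3$. Put $\delta=\varepsilon/4$, and take a graph as in (a) on vertices $1,\dots,N$. Increasing $d$ by two, we may suppose that it contains the path $1,2,\dots,N$. Put $\Delta=2(d+1)^2$. Let $m$ be a large even constant, let $p$ be a prime with $\Delta m<p\le2\Delta m$, and put $t=2\lceil\sqrt p\,\rceil<m$.

For each vertex $j$ there are three blocks $y_j,z^1_j,z^2_j$ of $m$ variables, indexed by $0,\dots,m-1$. Thus $n=3Nm$. A string is *balanced* if exactly half of its entries are ones. The *hash* of a block $x$ is $\sum_i ix_i \bmod p$. Every block is required to have at most $m/2$ ones.

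For each $j$ and $c\in\{1,2\}$ there is also a *test* $C^c_j$. Its scope consists of the blocks $y_l,z^c_l$ for which $l$ is $j$ or a neighbor of $j$. Each test shares blocks with fewer than $\Delta$ others, so we can color the tests with $1,\dots,\Delta$ in such a way that tests sharing a block have different colors. The *pointer* of a test of color $\chi$ is $\chi m$ plus the sum of the hashes in its scope, modulo $p$. The test $C^c_j$ is violated exactly when all its blocks are balanced, its pointer is some $i\in\{0,\dots,m-1\}$, and $y_{j,i}\ne z^c_{j,i}$.

These conditions can be written as inequalities. For each violating assignment to the scope of a test, let $S$ be its set of ones and impose $\sum_{v\in S}x_v\le|S|-1$. Given the limit of $m/2$ ones per block, this excludes only that assignment to the scope. We also include the redundant inequality stating that at most half of the scope is set to 1, so that each scope is a clique of the primal graph. All coefficients are 0 or 1, and the row and column sums are bounded in terms of $d$ and $m$.

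For the nonserial DD, order the blocks as $y_1,\dots,y_N$, then $z^1_1,\dots,z^1_N$, then $z^2_1,\dots,z^2_N$. Because consecutive vertices are adjacent, the dependency tree is a path through the $y$ variables that divides into two paths. On the first path, the state is the assignment so far. On branch $c$, it records for each $j$ the sum modulo 2 of $y_j$ and the assigned part of $z^c_j$, along with the current hash and number of ones of both blocks. This suffices to check the constraints, so
$$\log W\le N\big(m+2\log((m+1)p)\big). \tag{6}$$

Now fix a serial ordering. Call the last $t$ variables of each block its *tail*, and the others its *head*. By (b), a balanced assignment to a tail can contribute any desired value to the hash. For each block, at least
$$H=\frac{2^{m-t}}{(m+1)p}$$
balanced assignments to the head make the same contribution to the hash. Call these *admissible*, and fix one balanced tail that brings their hash to zero. Any assignment with admissible heads and these tails is feasible, since every pointer equals $\chi m$ for some $1\le\chi\le\Delta$.

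Call a block *closed* once its whole head lies in the prefix, and call a test closed once all its blocks are. Take the first prefix at which one branch, say the first, has at least $\delta N$ closed tests. Each branch then has at most $\delta N+d+1$. By (a), the blocks $y_j$ and $z^1_j$ are both closed for at least $(1-\delta)N$ indices $j$. Let $J$ consist of those indices among them for which neither $C^1_j$ nor $C^2_j$ is closed. Then
$$|J|\ge(1-3\delta)N-2d-2 .$$

Let the heads of $y_j,z^1_j$ for $j\in J$ range over their admissible values, and fix admissible heads elsewhere. This gives at least $H^{2|J|}$ feasible assignments that agree outside the prefix. We show that any two have different residuals.

If the two assignments differ in some $y_{j,i}$, select the test $C^2_j$. Otherwise they differ in some $z^1_{j,i}$, and we select $C^1_j$. The selected test, of color $\chi$, has a block that is not closed. This block is the same in both assignments, and its tail lies entirely outside the prefix. In both assignments, replace that tail by a balanced one that gives the block hash $i-\chi m$.

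The selected test now has pointer $i$. Any other test containing the altered block has pointer $i+(\chi'-\chi)m$ with $0<|\chi'-\chi|<\Delta$. Since $p>\Delta m$, this lies outside $\{0,\dots,m-1\}$ modulo $p$. All blocks remain balanced, so only the selected test can be violated. The two assignments agree on one of the variables it compares and disagree on the other. Exactly one of them is therefore feasible, and their residuals differ.

It follows that $\log\operatorname{ser}(P)\ge2|J|\log H$. Since $t=O(\sqrt m)$ for fixed $\delta$, comparison with (6) gives
$$\frac1n\log\frac{\operatorname{ser}(P)}W\ \ge\ \frac13-2\delta-O(m^{-1/2})-O(1/N),$$
where the implied constants depend only on $\delta$. The right side exceeds $1/3-\varepsilon$ for a sufficiently large constant $m$ and all large $N$. ∎

## 8 Conclusions

When the serial DD is free to choose its ordering, the most that an exact nonserial DD on $n$ binary variables can save in width is a factor $\Theta(2^{n/3}/n^{2/3})$. A dependency tree with a single branching suffices to attain this, and sparse 0–1 programs come arbitrarily close in the exponent. The examples are asymptotic, and their constants are far too large to predict behavior on small instances.

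The bound $2^{n/3+1}$ of Section 3, however, holds for every $n$, and a heavy-last ordering achieves it. For 25 variables it is less than 650. The experiments in [11] count the nodes of unreduced DDs under a shared ordering, so they are not subject to this bound. Adding a serial DD with a heavy-last ordering to such experiments would help separate the benefit of branching from the benefit of reordering.

The inequalities in Theorem 5 have right-hand sides greater than 1. The largest saving for set packing problems, in which every right-hand side is 1, is not determined here.
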